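# Expander Decomposition and Local Clustering in $O(\log\log n)$ Parallel Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walks are a standard tool for finding well-connected clusters in large graphs. Kapralov, Lattanzi, Nouri and Tardos showed how to generate them from arbitrary sources in the massively parallel model, and used them to find one sparse cut near one seed. We show that the same number of rounds suffices to cluster the whole graph. In $O(\log\log n)$ rounds, with $n^\delta$ memory per machine and $mn^\delta$ in total, our algorithm partitions any graph into induced expanders of conductance $1/\mathrm{polylog}\,n$ and cuts only a $1/\mathrm{polylog}\,n$ fraction of the edges. This round complexity is optimal under the 1-vs-2 cycle conjecture. As an application, we solve local clustering for all seeds simultaneously.

## 1 Introduction

An expander decomposition splits a graph into well-connected parts with few edges between them. It is both a model of clustering [KVV04] and a basic step in fast graph algorithms [ST04, SW19]. Spielman and Teng introduced local clustering by random walks as a step towards computing such partitions [ST04], and Andersen, Chung and Lang refined it using PageRank [ACL06].

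Random walks can be generated very quickly in the massively parallel computation (MPC) model. Assadi, Sun and Weinstein [ASW19] used them to identify connected components in $O(\log\log n)$ rounds when every component is an expander. Łącki et al. [ŁMOS20] generate walks of length $\ell$ from the stationary distribution in $O(\log \ell)$ rounds. Kapralov, Lattanzi, Nouri and Tardos [KLNT21] allow an arbitrary number of walks from each vertex, and obtain a local clustering algorithm that takes $O(\log\log n)$ rounds.

Fast walks do not by themselves give a fast decomposition. The standard algorithms remove a sparse cut and recurse. Removing a cut can create new sparse cuts, so the recursion has depth $\Omega(\log n)$ in general, and trimming the parts into true expanders adds further iterations. The published parallel and distributed algorithms that we know of [CS19, CS20, CMPS24] give at best polylogarithmic round bounds in MPC. So we ask: *can a whole graph be clustered in the number of rounds needed for one short random walk?* We show that it can.

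**The MPC model.** The input is spread over machines with $O(n^\delta)$ words each, where $\delta\in(0,1)$ is an arbitrarily small constant. Algorithms in this regime are called fully scalable. In a round, each machine computes locally and then sends and receives $O(n^\delta)$ words. Sorting, aggregation and broadcast take $O(1)$ rounds [GSZ11]. A partition is output by giving every vertex the name of its part. Our local computations take polynomial time.

**Our contributions.** Volumes always refer to degrees in the input graph $G$. A set $Z$ is a *$\phi$-expander* if
$$|E(T,Z\setminus T)|\ge\phi\min\{\mathrm{Vol}(T),\mathrm{Vol}(Z\setminus T)\}\qquad\text{for all }T\subseteq Z .$$
In particular, the induced graph $G[Z]$ has conductance at least $\phi$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and let $2^{-\sqrt{\log n}}\le\epsilon\le 1/2$. There is a fully scalable MPC algorithm that, with high probability, partitions any graph into $\phi$-expanders with $\phi=(\epsilon/\log n)^{O(1)}$ and cuts at most $\epsilon m$ edges. It uses $O(mn^\delta)$ total memory and*
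$$O\Big(\log\log n+\frac{\log^2(1/\epsilon)}{\log\log n}\Big)$$
*rounds. For $\epsilon\ge1/\mathrm{polylog}\,n$ this is $O(\log\log n)$.*

The 1-vs-2 cycle conjecture says that no fully scalable algorithm with polynomial total memory distinguishes one $n$-cycle from two $n/2$-cycles in $o(\log n)$ rounds. Under this conjecture our bound is tight.

**Theorem 2.** *Assuming the conjecture, no such algorithm partitions every graph, with high probability and in $o(\log\log n)$ rounds, into connected parts with at most $m/\log n$ edges between them.*

Our second contribution is a single partition that solves local clustering around every seed.

**Theorem 3.** *Within the bounds of Theorem 1 one can compute a partition into $\phi$-expanders, $\phi=(\epsilon/\log n)^{O(1)}$, with the following property. Fix any set $C$ with $|\partial C|\le\phi\,\mathrm{Vol}(C)$, and choose $v\in C$ with probability proportional to its degree. With probability at least $1-\epsilon$, the part $Z$ containing $v$ satisfies:*

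1. *$|\partial Z|\le\epsilon\,\mathrm{Vol}(Z)$ and $\mathrm{Vol}(Z\setminus C)\le\epsilon\,\mathrm{Vol}(Z)$;*
2. *if $C$ is an $\epsilon$-expander, then also $\mathrm{Vol}(C\setminus Z)\le\epsilon\,\mathrm{Vol}(C)$.*

The clustering algorithm of [KLNT21] serves one seed, has a $\mathrm{Vol}(C)^2$ term in its memory, and gives no guarantee on the inside of its cluster. Its relation between input and output conductance is better than ours.

**Remark 1.** The exponent in $\phi$ is a large absolute constant, which we have not optimized. For $\epsilon\ge1/\mathrm{polylog}\,n$, the total memory can be lowered to $mn^{o(1)}$ at the price of $O((\log\log n)^3)$ rounds.

The main idea is to run the recursion on one machine. A single hashing step groups vertices with similar PageRank vectors. On small groups we can recurse, and this happens only a constant number of times. Large groups are few, so one machine can decide which of them to separate. An entropy argument bounds the number of adaptive decisions by $O(\log^{1/3}n)$. This is few enough for the machine to compute their consequences from samples collected in advance.

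**Additional related works.** Chen et al. [CMPS24] cut only $\tilde O(\phi m)$ edges, with span $\tilde O(1/\phi^4)$. Sequential algorithms reach almost optimal overhead [BJS26], and a practical walk-based algorithm appears in [HHM+24]. Linear sketches also yield decompositions [FKM23, CKMM24], but they are decoded in at least linear memory.

We use several known ideas:

- the entropy bound for neighbouring walk distributions [BDKY15];
- hashing by Cauchy projections [DIIM04];
- a decreasing sequence of sparsity thresholds [NS17, Wul17];
- enlarging a well-linked set into an expander [CS20];
- graph exponentiation after sampling [LW10, GU19].

**Notation.** The graph $G=(V,E)$ is simple and undirected, has no isolated vertices, and has $n$ vertices and $m$ edges, with $n$ sufficiently large. We write $d(v)$ for the degree, $\mathrm{Vol}(S)=\sum_{v\in S}d(v)$, and $\partial S=E(S,V\setminus S)$. Total variation distance is $\|p-q\|$, and $\log$ has base two. High probability means $1-n^{-C_0}$ for an arbitrarily large constant $C_0$. Failures of this order, and rounding to $O(\log n)$ bits, do not affect our expectation bounds and are suppressed.

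## 2 MPC expander decomposition

We prove Theorem 1 under the slightly weaker assumption $\log(1/\epsilon)=O(\sqrt{\log n})$. Set
$$K=\lceil n^{c_0\delta}\rceil,\qquad \beta=\epsilon/\log^2 n,\qquad\sigma=(\log n)^{-1/3},$$
where the constant $c_0$ is small enough that every $K^{O(1)}$ below is at most $n^\delta$.

A quantity is *moderate* if it is at most $(\log n/\epsilon)^{O(1)}$, and *negligible* if it is at most $K^{-\Omega(1)}$. Moderate quantities are $2^{O(\sqrt{\log n})}$, so a moderate quantity times a negligible one is negligible.

The algorithm works on disjoint *pieces* $X\subseteq V$ in parallel. For the piece under discussion, $M=\mathrm{Vol}(X)$. A procedure is *fast* if it takes $O(\log(\log n/\epsilon))$ rounds and $MK^{O(1)}$ total memory.

A step of the walk in $X$ picks a uniform edge of $G$ at the current vertex. It crosses the edge if the other endpoint is in $X$, and stays put otherwise. An *$\alpha$-walk* stops with probability $\alpha$ before each step. The law of its endpoint, started from $v$, is the PageRank vector $p_v$. Throughout, $\alpha\le1/2$ and $1/\alpha$ is moderate.

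### 2.1 Overview of our Algorithm

We use three tools, which are proved in Appendix B.

**Hashing.** The first tool groups vertices by their PageRank vectors without computing these vectors. It launches a heavy-tailed number of walks from each vertex, which is possible thanks to the arbitrary budgets of [KLNT21].

**Lemma 1.** *A fast procedure $\mathrm{Hash}(X,\alpha)$ partitions $X$ into clusters such that:*

- *(a) with high probability, $\|p_u-p_v\|\le0.01$ for all $u,v$ in the same cluster;*
- *(b) an edge $uv$ of $G[X]$ is cut with probability at most $O(\log^2n)\|p_u-p_v\|$ plus a negligible term;*
- *(c) the expected number of cut edges is at most $\sqrt\alpha\,M\log^3n$.*

**Extraction.** A cluster need not even be connected. However, a cluster that fills almost all of its piece can be enlarged into an expander in one step.

**Lemma 2.** *Suppose that a cluster $S$ satisfies (a) and $\mathrm{Vol}(S)\ge0.99M$. A fast procedure finds $Z$ with $S\subseteq Z\subseteq X$ that is an $\Omega(\alpha^2)$-expander with high probability, and $\mathbb E|E(Z,X\setminus Z)|\le2\sqrt\alpha M$.*

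**Webs.** Call a cluster *large* if its volume is at least $M/K$, and *small* otherwise. The walks that hold a large cluster together may pass through other clusters. We record these dependencies by random subgraphs. An *arc* of $Y$ is a pair $(x,y)$ with $x\in Y$ and $xy\in E$, so $Y$ has $\mathrm{Vol}(Y)$ arcs.

**Lemma 3.** *After $\mathrm{Hash}(X,\alpha)$ with $\alpha=\beta^2/\log^6n$, a fast procedure finds a set $Y\subseteq X$ and a set $I$ of at most $K$ colors. It also defines a random experiment for every arc $(x,y)$ of $Y$. The experiment returns either nothing or a* web*: a connected subgraph of $G[Y]$, with a color in $I$, that contains $x$ and, if $y\in Y$, the edge $xy$.*

*Let the measure $\mu$ on webs, called* mass*, be the sum of the laws of these experiments divided by $M$. For a moderate $\rho$ the following hold.*

- *(a) Each of $|E(Y,X\setminus Y)|$, the volume of large clusters outside $Y$, and $\mathrm{Vol}(Y)-M\mu(\text{all webs})$ has expectation $O(\beta M)$.*
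- *(b) A web has at most $\rho$ vertices. The webs containing a given edge have mass at most $\rho/M$. Those containing a given vertex $x$ have mass at most $\rho\, d(x)/M$.*
- *(c) For every partition of $X$ there are parts $(T_c)_{c\in I}$, not necessarily distinct, such that the webs contained in a single part other than the part of their color have total mass at most $1/K$.*
- *(d) Running $K^{O(1)}$ independent experiments per arc is fast.*

**Separation.** A *state* consists of a partition $\mathcal A$ of $I$ and disjoint sets $U_A\subseteq Y$ for $A\in\mathcal A$. A web with color in $A$ is *alive* if it lies in $U_A$. Define loads and overlaps by
$$L_c(x)=\frac{M}{d(x)}\,\mu(\text{alive webs of color }c\text{ containing }x),\qquad W(c,c')=\sum_x\frac{d(x)}{M}L_c(x)L_{c'}(x).$$
By Lemma 3(b), $L(x):=\sum_cL_c(x)\le\rho$. For a partition $\mathcal B$ of $I$, let $W[\mathcal B]$ be the sum of $W(c,c')$ over ordered pairs in different parts. Since the sets $U_A$ are disjoint, $W[\mathcal A]=0$.

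We fix a probability vector $w$ on $I$ with
$$w_c\ge\tfrac12\max\{\mu(\text{webs of color }c),\,1/K\}.\tag{1}$$
To obtain it, estimate each mass within $1/K$ by an empirical frequency, add $1/K$, and normalize. Let $H(\mathcal A)$ be the entropy of $\mathcal A$ under $w$.

A *list of intensity $R$ at $x$* is a Poisson sample of the webs containing $x$, with intensity measure $(RM/d(x))\mu$, in random order. Its numbers of alive webs of the different colors are independent Poisson variables with means $RL_c(x)$.

Finally, let $\zeta_0=1$, and for $i=1,\dots,4$ set
$$\kappa_i=\Big(\frac{\beta\zeta_{i-1}}{\log^4n}\Big)^2,\qquad\zeta_i=\frac{\kappa_i}{4\rho^2\log^2n},\qquad\Delta_i=\sigma^i\log n .$$
Put $\psi=\zeta_4/(2\rho)$. The inverses of $\kappa_i$, $\zeta_i$ and $\psi$ are moderate. Also $\Delta_3=1$ and $\Delta_4=\sigma$.

> **Algorithm 1: Separate**
>
> Start with $\mathcal A=\{I\}$ and $U_I=Y$. For stages $i=1,\dots,4$, repeat the following at most $\lceil3/\sigma\rceil$ times.
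>
> 1. Compute a symmetric estimate $\tilde W\ge0$ with $\sum_{c,c'}|\tilde W(c,c')-W(c,c')|\le1/K$.
> 2. Compute a refinement $\mathcal B$ of $\mathcal A$ such that $W[\mathcal B]\le3\kappa_i\log^3n$ and
> $$\tilde W(B',B\setminus B')\ge\kappa_i\min\{w(B'),w(B\setminus B')\}\quad\text{for all }B'\subseteq B\in\mathcal B.\tag{2}$$
> 3. If $H(\mathcal B)-H(\mathcal A)\le\Delta_i$, the stage *settles*: keep the current state and end the stage.
> 4. Otherwise every $x$ reads a fresh list of intensity $\kappa_i^{-1/2}$. It joins the new set $U_B$ such that $B$ contains the color of the first alive web in the list. If there is no alive web, it joins no set. Replace $\mathcal A$ by $\mathcal B$.

For line 2 we use the algorithm of Leighton and Rao [LR99]. On a graph with at most $K$ weighted vertices, it finds in polynomial time a cut whose ratio of capacity to the weight of the lighter side is within $O(\log K)$ of the minimum. We split a part whenever the returned ratio is at most $\kappa_i\log^2n$. At termination (2) holds. Each color is on the lighter side at most $\log(2K)\le\log n$ times, so $W[\mathcal B]\le2\kappa_i\log^3n+1/K$, as required.

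> **Algorithm 2: One phase on a piece $X$**
>
> 1. Run $\mathrm{Hash}(X,\beta^2/\log^6n)$ and apply Lemma 3. If $Y$ is empty, go to line 5.
> 2. Run Separate to obtain the sets $U_A$.
> 3. Run $\mathrm{Hash}(U_A,\alpha')$ on every nonempty $U_A$, with $\alpha'=(\beta\psi)^2/\log^6n$.
> 4. Whenever a resulting cluster has volume at least $0.99\,\mathrm{Vol}(U_A)$, apply Lemma 2 in $U_A$ and output the expander $Z_A$.
> 5. For each small cluster $S$ of line 1, make $S\setminus Y$ a new piece. All remaining vertices form one more piece, the *remainder*.

**Analysis.** We first show that after Separate, no cheap set of cuts can substantially break up the sets $U_A$.

**Lemma 4.** *The expected mass that dies during Separate is at most $4\beta$. Let $a$ be the mass alive at the end. With probability at least $1-3\beta$ the following holds. For all partitions of the sets $U_A$ that together cut at most $\psi M$ edges, the largest parts, one from each $U_A$, have total volume at least $(a-5\sigma)M$.*

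*Proof.* In line 4 of Separate, a vertex joins $U_B$ only if it lies on an alive web with color in $B$. Hence $U_B\subseteq U_A$ for $B\subseteq A$, and dead webs stay dead.

**Claim 1.** *The expected mass that dies in stage $i$ is at most $\beta\zeta_{i-1}$.*

*Proof.* Consider one execution of line 4. Write $R=\kappa_i^{-1/2}$ and $L_B=\sum_{c\in B}L_c$. A vertex $x$ with $L(x)>0$ fails to join $U_B$ with probability
$$e^{-RL(x)}+\big(1-e^{-RL(x)}\big)\frac{L(x)-L_B(x)}{L(x)}\le e^{-RL(x)}+R\big(L(x)-L_B(x)\big).$$
An alive web with color in $B$ dies only if one of its vertices fails to join $U_B$. By a union bound, the expected loss is at most
$$\sum_x\frac{d(x)}M\sum_BL_B(x)\Big(e^{-RL(x)}+R\big(L(x)-L_B(x)\big)\Big)\le\frac1R+R\,W[\mathcal B]\le4\sqrt{\kappa_i}\log^3n.$$
This does not require independence between the lists of different vertices. Summing over $\lceil3/\sigma\rceil\le(\log n)/4$ iterations gives the claim. ∎

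The next claim says that the unused refinement $\mathcal B$ controls every cheap way of cutting later.

**Claim 2.** *Suppose that stage $i$ settles, with refinement $\mathcal B$. Let $(D_j)$ be disjoint vertex sets, and give each color $c$ an index $j(c)$. Call an alive web of color $c$* stray *if it is not contained in $D_{j(c)}$. If the stray mass is at most $\zeta_i$, then after removing colors of total weight at most $1/\log^2n$, the function $j$ is constant on every part of $\mathcal B$.*

*Proof.* Let $\mathcal J$ be the partition of the colors by their index, and let $L'(x)$ be the load of stray webs at $x$. If $j(c)\ne j(c')$, then $x$ lies outside $D_{j(c)}$ or outside $D_{j(c')}$. So the entire load at $x$ of one of these two colors is stray. Since webs have at most $\rho$ vertices,
$$W[\mathcal J]\le2\sum_x\frac{d(x)}ML'(x)L(x)\le2\rho^2\zeta_i.$$
In each $B\in\mathcal B$, remove all index classes except the heaviest. Every removed class has weight at most $w(B)/2$. Applying (2) to each of them bounds the removed weight by
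$$\tilde W[\mathcal J]/\kappa_i\le(2\rho^2\zeta_i+1/K)/\kappa_i\le1/\log^2n.\qquad∎$$

**Claim 3.** *With probability at least $1-3\beta$, all four stages settle.*

*Proof.* If stage $i$ does not settle, it raises the entropy by more than $3\Delta_i/\sigma$. The entropy never exceeds $\log K$, so stage 1 settles.

By Claim 1 and Markov's inequality, with probability at least $1-3\beta$ the mass dying in stage $i+1$ is at most $\zeta_i$ for each $i=1,2,3$. Assume this event. Suppose that stage $i$ settles with partitions $\mathcal A,\mathcal B$, and let $\mathcal A'$ be the partition at the end of stage $i+1$.

Apply Claim 2 to the sets $(U_{A'})_{A'\in\mathcal A'}$, with $j(c)$ the part of $\mathcal A'$ containing $c$. The stray webs are exactly those that died in stage $i+1$. So the $\mathcal B$-part of a random color predicts its $\mathcal A'$-part with error at most $1/\log^2n$. Fano's inequality gives $H(\mathcal A'\mid\mathcal B)\le2$. Since $\Delta_i\ge1$,
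$$H(\mathcal A')-H(\mathcal A)\le\Delta_i+2\le3\Delta_i=3\Delta_{i+1}/\sigma.$$
Hence stage $i+1$ settles. ∎

Claim 1 gives the first assertion of the lemma. For the second, suppose that stage 4 settles, so that $H(\mathcal B\mid\mathcal A)\le\sigma$. A distribution whose largest probability is $q$ has entropy at least $\log(1/q)\ge1-q$. So the colors outside the heaviest $\mathcal B$-part of their $\mathcal A$-part have total weight at most $\sigma$.

Take any partitions of the sets $U_A$ that cut at most $\psi M$ edges, and extend them by singletons to a partition of $X$. Webs are connected, so an alive web that meets two parts contains one of the cut edges. Such webs have mass at most $\rho\psi$. By Lemma 3(c), the alive webs not contained in the part $T_c$ of their color therefore have mass at most $\rho\psi+1/K\le\zeta_4$.

Claim 2 now applies. Apart from colors of total weight at most $\sigma+1/\log^2n\le2\sigma$, all colors in a given $A$ have the same part, which we call $T_A$. By (1), the exceptional colors carry mass at most $4\sigma$. Thus webs of mass at least $a-5\sigma$ lie in the sets $T_A\cap U_A$.

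Each arc contributes mass at most $1/M$, and its web contains its first vertex. Hence $\sum_A\mathrm{Vol}(T_A\cap U_A)\ge(a-5\sigma)M$. Each $T_A\cap U_A$ is empty or is a part of the partition of $U_A$, which proves the lemma. ∎

Executed literally, Separate takes up to $J=4\lceil3/\sigma\rceil=O(\log^{1/3}n)$ iterations. We now compress them.

**Lemma 5.** *Separate has a fast implementation.*

*Proof.* The measure $\mu$ does not depend on the state, so all samples can be drawn in advance.

To obtain lists of intensity $R$ at all vertices, run $\mathrm{Poisson}(R)$ experiments for each arc. Each vertex $x$ on a resulting web keeps that web with probability $1/d(x)$. By Poisson thinning, each list has the required law. Its expected length is at most $R\rho$, so all lengths are moderate with high probability. We draw one independent family of lists for line 4 of each potential iteration.

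For line 1, a *test* consists of a vertex $x$, chosen with probability $d(x)/M$, and two independent lists of intensity 1 at $x$. Multiply the number of alive webs of color $c$ in the first list by the number of color $c'$ in the second. This product has mean $W(c,c')$, and truncating it at a moderate value changes the mean by at most $n^{-C_0}$. We draw $K^7$ independent tests per iteration, each from its own experiments. They are independent of the state at that iteration. By Hoeffding's inequality, their symmetrized average is within $K^{-3}$ of $W$ in every entry, with high probability.

Now form a directed graph in which $x$ points to all vertices of all webs in its lists for line 4. Its out-degree $D$ is moderate. The set that $x$ belongs to after iteration $t$ is determined by its lists, the decisions made in lines 2 and 3, and the sets that $x$ and its out-neighbours belonged to after iteration $t-1$. Define the *view* of $x$ to be its out-neighbourhood of radius $J$, together with the lists of those vertices. By induction, the view and the decisions so far determine the current set of $x$.

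A view has size
$$D^{O(J)}=2^{O(\log^{5/6}n)}\le K.$$
All views are collected in $O(\log J)$ rounds by doubling: each vertex repeatedly requests the neighbourhoods known to the vertices it knows.

Send all tests, together with the views of the vertices on their webs, to one machine. This is $K^{O(1)}$ words. Given its earlier decisions, the machine can tell which test webs are alive, so it executes lines 1–3 of all iterations without communication. It then broadcasts its decisions, and every vertex computes its final set from its own view. ∎

**Lemma 6 (Correctness and complexity).** *Algorithm 2 is fast, and with high probability its outputs are $(\epsilon/\log n)^{O(1)}$-expanders. In expectation it cuts $O(\beta M)$ edges and leaves a remainder of volume $O(\sigma M)$. Every other new piece has volume less than $M/K$.*

*Proof.* The first sentence follows from Lemmas 1, 2, 3 and 5. The last holds by the definition of small clusters.

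By Lemmas 3(a) and 4, the nonnegative quantity $\mathrm{Vol}(Y)-aM$ has expectation $O(\beta M)$. If an edge of $G[Y]$ lies in no single $U_A$, its arcs have no alive webs. So there are at most $\mathrm{Vol}(Y)-aM$ such edges. Every other cut edge is cut by the first call to Hash, lies in $E(Y,X\setminus Y)$, or lies in some $E(Z_A,U_A\setminus Z_A)$. Each kind has expected number $O(\beta M)$.

Line 3 cuts at most $\beta\psi M$ edges in expectation, and hence at most $\psi M$ with probability at least $1-\beta$. Let $F$ be $\mathrm{Vol}(Y)$ minus the total volume of the largest clusters of the sets $U_A$. Lemma 4 gives $\mathbb EF=O(\sigma M)$.

If line 4 applies to $U_A$, then $Z_A$ contains its largest cluster. Otherwise $U_A$ contributes at least $0.01\,\mathrm{Vol}(U_A)$ to $F$. So the remainder has volume at most $100F$ inside $Y$. Outside $Y$ it contains only vertices of large clusters, whose expected volume is $O(\beta M)$. ∎

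**Proof of Theorem 1.** Start from any piece $X_0$, and repeatedly run Algorithm 2 on all current pieces. Let $r(X)=\lceil\log_K\mathrm{Vol}(X)\rceil$, which is at most $r_0=\lceil\log_Kn^2\rceil=O(1/\delta)$. Consider the potential
$$\sum_X\mathrm{Vol}(X)\,\sigma^{-r(X)},$$
which is at least the volume of the current pieces. By Lemma 6, each phase multiplies its expectation by $O(\sigma)\le\sqrt\sigma$. After
$$t=2r_0+\Big\lceil\frac{2\log(1/\beta)}{\log(1/\sigma)}\Big\rceil=O\Big(1+\frac{\log(1/\epsilon)}{\log\log n}\Big)$$
phases, the expected remaining volume is at most $\beta\,\mathrm{Vol}(X_0)$. We output the remaining vertices as singletons, which are expanders.

The expected number of cut edges is $O(t\beta)\mathrm{Vol}(X_0)\le\epsilon\,\mathrm{Vol}(X_0)/4$. We run $O(\log n)$ independent copies in parallel and keep the best. With high probability it cuts at most $\epsilon\,\mathrm{Vol}(X_0)/2$ edges of $G[X_0]$. The number of rounds is $O(t\log(\log n/\epsilon))$. Taking $X_0=V$ proves the theorem. ∎

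For Remark 1, take $K=\lceil n^{1/\log\log n}\rceil$. All estimates remain valid, and both $r_0$ and the cost of generating walks grow by a factor $O(\log\log n)$.

## 3 From expander decomposition to local clustering

The proof above applies to any starting piece and charges its cuts to the volume of that piece. One preliminary hashing step therefore makes the guarantee local. We use the PageRank facts of Appendix A.

**Proof of Theorem 3.** Let $\epsilon_0=c_1\epsilon^3$ for a small constant $c_1$, and let $\alpha=\epsilon_0^2/\log^6n$. Run $\mathrm{Hash}(V,\alpha)$. Then decompose each cluster $X$ into expanders, cutting at most $\epsilon_0\mathrm{Vol}(X)$ of its edges. Let $\phi$ be the smaller of their expansion and $\alpha\epsilon_0/\log^2n$.

Suppose that $|\partial C|\le\phi\,\mathrm{Vol}(C)$. Let $q_v$ be the probability that an $\alpha$-walk from $v\in C$ leaves $C$. By Fact 2,
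$$\sum_{v\notin C}d(v)p_v(C)=\sum_{v\in C}d(v)p_v(V\setminus C)\le\sum_{v\in C}d(v)q_v\le\frac{|\partial C|}{\alpha}\le\frac{\epsilon_0\mathrm{Vol}(C)}{\log^2n}.\tag{3}$$
Let $C'$ be the union of the clusters that contain a vertex with $p_v(C)\ge1/2$. By Lemma 1(a), $p_v(C)\ge0.49$ throughout $C'$. So (3) gives $\mathrm{Vol}(C\triangle C')\le5\epsilon_0\mathrm{Vol}(C)$.

Let $p_v^C$ be the PageRank vector in the piece $C$. Coupling the two walks gives $\|p_v-p_v^C\|\le q_v$. By Lemma 7 applied to $C$,
$$\sum_{uv\in E(G[C])}\|p_u-p_v\|\le\sqrt{\alpha\ln n}\,\mathrm{Vol}(C)+\sum_{v\in C}d(v)q_v .$$
By Lemma 1(b) and (3), Hash cuts $O(\epsilon_0\mathrm{Vol}(C))$ edges of $G[C]$ in expectation. Adding $|\partial C|$, $\mathrm{Vol}(C\triangle C')$ and the edges cut inside the clusters of $C'$, the final partition cuts $O(\epsilon_0\mathrm{Vol}(C))$ edges incident to $C\cup C'$ in expectation.

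The parts $Z\subseteq C'$ that violate item 1 have total volume at most
$$\frac1\epsilon\Big(\sum_{Z\subseteq C'}|\partial Z|+\mathrm{Vol}(C'\setminus C)\Big).$$
So the seed falls in such a part, or outside $C'$, with probability $O(\epsilon_0/\epsilon)$.

Now let $C$ be an $\epsilon$-expander. Apply its expansion to each set $Z\cap C$ other than the largest. These sets have expected total volume $O(\epsilon_0/\epsilon)\mathrm{Vol}(C)$. By Markov's inequality, item 2 fails with probability $O(\epsilon_0/\epsilon^2)$. For small $c_1$ the failure probabilities sum to at most $\epsilon$. ∎

## References

- [ACL06] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.
- [ASW19] S. Assadi, X. Sun, O. Weinstein. Massively parallel algorithms for finding well-connected components in sparse graphs. PODC 2019.
- [BDKY15] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. Ann. Probab., 2015.
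- [BJS26] N. Bansal, A. Jambulapati, T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015.
- [CKMM24] Y. Chen, M. Kapralov, M. Makarov, D. Mazzali. On the streaming complexity of expander decomposition. arXiv:2404.16701.
- [CMPS24] D. Chen, S. Meierhans, M. Probst Gutenberg, T. Saranurak. Parallel and distributed expander decomposition: simple, fast, and near-optimal. arXiv:2410.13451.
- [CS19] Y.-J. Chang, T. Saranurak. Improved distributed expander decomposition and nearly optimal triangle enumeration. PODC 2019.
- [CS20] Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. FOCS 2020.
- [DIIM04] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.
- [FKM23] A. Filtser, M. Kapralov, M. Makarov. Expander decomposition in dynamic streams. ITCS 2023.
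- [GSZ11] M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
- [GU19] M. Ghaffari, J. Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. SODA 2019.
- [HHM+24] K. Hanauer, M. Henzinger, R. Münk, H. Räcke, M. Vötsch. Expander hierarchies for normalized cuts on graphs. arXiv:2406.14111.
- [KLNT21] M. Kapralov, S. Lattanzi, N. Nouri, J. Tardos. Efficient and local parallel random walks. NeurIPS 2021; arXiv:2112.00655.
- [KVV04] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. JACM, 2004.
- [ŁMOS20] J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. STOC 2020.
- [LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. JACM, 1999.
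- [LW10] C. Lenzen, R. Wattenhofer. Brief announcement: exponential speed-up of local algorithms using non-local communication. PODC 2010.
- [NS17] D. Nanongkai, T. Saranurak. Dynamic spanning forest with worst-case update time: adaptive, Las Vegas, and $O(n^{1/2-\epsilon})$-time. STOC 2017.
- [ST04] D. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC 2004.
- [SW19] T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.
- [Wul17] C. Wulff-Nilsen. Fully-dynamic minimum spanning forest with improved worst-case update time. STOC 2017.

## A Preliminaries of Section 2

**Fact 1** ([KLNT21, Theorem 2]). *Given an undirected unweighted graph, nonnegative integer budgets $b_u$ with sum $B$, and parameters $\ell,\lambda$, a fully scalable MPC algorithm generates $b_u$ walks of length $\ell$ from every $u$, all independent, with arbitrarily small inverse-polynomial error. It uses $O(\log\ell\,\log_\lambda B)$ rounds and $\tilde O(m\lambda\ell^4+B\lambda\ell)$ total memory.*

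We take $\lambda=K$ and $\ell=\Theta(\log n/\alpha)$, so that with high probability no sampled $\alpha$-walk has more than $\ell$ steps. We apply Fact 1 to the disjoint union of the graphs $G[X]$, insert the geometric holding times caused by edges leaving $X$, and stop each walk at a geometric time. A walk from an isolated vertex of $G[X]$ never moves. Thus generating $MK^{O(1)}$ independent $\alpha$-walks from arbitrary starting vertices is fast. In particular, $K$ walks per vertex estimate every $p_v(N)$, for a given set $N$, within $\xi=K^{-1/3}$ with high probability.

**PageRank.** Fix a piece $X$ with transition matrix $P$. The *stationary measure* on trajectories starts an $\alpha$-walk with weight $d(v)$ from each $v\in X$. The chain is reversible with respect to $d$, and a walk occupies $1/\alpha$ positions in expectation. This gives the following.

**Fact 2.** *The stationary measure is invariant under reversal, so $d(u)p_u(v)=d(v)p_v(u)$. Trajectories that visit $x$ have weight at most $d(x)/\alpha$. Those that cross a given edge in a given direction have weight at most $1/\alpha$.*

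The next fact holds because the stopping rule is memoryless.

**Fact 3.** *For $N\subseteq X$, the function $g(v)=p_v(N)$ satisfies $g=\alpha\mathbf 1_N+(1-\alpha)Pg$. In particular $g\ge\alpha$ on $N$. If $g\le\tau$ outside $Y$, then an $\alpha$-walk both leaves $Y$ and ends in $N$ with probability at most $\tau$.*

**Lemma 7.** *With sums over the edges of $G[X]$,*
$$\sum_{uv}\|p_u-p_v\|\le M\sqrt{\alpha\ln n},\qquad\sum_{uv}|\ln g(u)-\ln g(v)|\le M\sqrt\alpha .$$
*The second sum omits components on which $g$ vanishes.*

*Proof.* On components that meet $N$ we have $g>0$. There, summation by parts and Fact 3 give, for any $h$,
$$\sum_{uv}(g(u)-g(v))(h(u)-h(v))=\frac\alpha{1-\alpha}\sum_vd(v)(\mathbf 1_N(v)-g(v))h(v).\tag{4}$$
Take $N=\{y\}$ and $h=\ln g$, and sum over $y$. The left side becomes the sum of the symmetrized relative entropies of $p_u$ and $p_v$. By Pinsker's inequality it is at least $4\sum_{uv}\|p_u-p_v\|^2$. The right side becomes
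$$\frac\alpha{1-\alpha}\sum_vd(v)\Big(\ln p_v(v)-\sum_yp_v(y)\ln p_v(y)\Big)\le2\alpha M\ln n .$$
Next take a general $N$ and $h=-1/g$. Since $(\ln s-\ln t)^2\le(s-t)^2/(st)$, equation (4) gives $\sum_{uv}(\ln g(u)-\ln g(v))^2\le2\alpha M$. Both assertions follow by Cauchy–Schwarz over the at most $M/2$ edges. ∎

## B Omitted claims and proofs

**Proof of Lemma 1.** We describe one hash function. Draw independent standard Cauchy variables $z_y$ for $y\in X$, and put $s(v)=\sum_yp_v(y)z_y$. Then $s(u)-s(v)$ is Cauchy with scale $2\|p_u-p_v\|$.

We have $\mathbb E\min\{|z_y|,n^{10}\}=O(\log n)$ and $\Pr[|z_y|>n^{10}]\le n^{-10}$. So for each fixed probability vector $q$, the event $\sum_yq(y)|z_y|>\sqrt K$ has negligible probability. If this event occurs for $q=d/M$, we use a constant hash function.

Otherwise we launch $b_y=\lceil Kd(y)|z_y|\rceil$ walks from each $y$, which is $O(K^{3/2}M)$ walks in total. Each walk from $y$ carries the value $d(y)z_y/b_y$. Let $\tilde s(v)$ be the total value ending at $v$, divided by $d(v)$. By Fact 2,
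$$\mathbb E[\tilde s(v)\mid z]=s(v),\qquad\mathrm{Var}[\tilde s(v)\mid z]\le\sum_y\frac{d(y)^2z_y^2\,p_y(v)}{b_y\,d(v)^2}\le\frac1K\sum_yp_v(y)|z_y|.$$
By Chebyshev's inequality, each fixed $v$ has $|\tilde s(v)-s(v)|\le K^{-1/8}$ except with negligible probability. The hash of $v$ is $\lfloor1000\,\tilde s(v)+\omega\rfloor$, for a common uniform $\omega\in[0,1]$.

If $\|p_u-p_v\|>0.01$, then $|s(u)-s(v)|\le0.002$ has probability less than $0.1$. So $u$ and $v$ collide with probability less than $1/2$. For any pair at distance $x$, the hashes differ with probability at most a negligible term plus
$$\mathbb E\min\{1,1000|s(u)-s(v)|\}=O(x\log(2/x))=O\big((x+1/n)\log n\big).$$
Compute $\Theta(\log n)$ independent hashes in parallel, and cluster together the vertices that agree on all of them. Union bounds give (a) and (b), and Lemma 7 then gives (c). ∎

**Level sets.** Given $N\subseteq X$, estimate $g(v)=p_v(N)$ within $\xi$ by $\tilde g(v)$. Choose $\theta=(\alpha/100)e^{-\omega}$ with $\omega$ uniform in $[0,1]$. The *level set of $N$* is $Y=\{v:\tilde g(v)\ge\theta\}$. With high probability,
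$$N\subseteq Y,\qquad g\ge\theta-\xi\ \text{ on }Y,\qquad g\le\theta+\xi\le0.01\ \text{ outside }Y.\tag{5}$$

**Claim 4.** *We have $\mathbb E|E(Y,X\setminus Y)|\le2\sqrt\alpha M$. The vertices $x\in Y$ with $g(x)<(1+\beta)\theta$ have expected volume $O(\beta M)$.*

*Proof.* An edge $uv$ is cut only if $\ln\theta$ is within $O(\xi/\alpha)$ of the interval between $\ln g(u)$ and $\ln g(v)$. The first assertion now follows from Lemma 7. For a fixed $x$, the second event confines $\ln\theta$ to an interval of length $O(\beta+\xi/\alpha)$. ∎

**Links.** Say that a walk is *inside $Y$* if it visits only $Y$ and has at most $\ell$ steps. Let $S$ be a large cluster satisfying Lemma 1(a), and put
$$\bar p_S=\frac1{\mathrm{Vol}(S)}\sum_{v\in S}d(v)p_v,\qquad\text{so that}\qquad\bar p_S(x)=\frac{d(x)p_x(S)}{\mathrm{Vol}(S)}.$$
A *link* from $u\in S$ runs an $\alpha$-walk from $u$ to a midpoint $x$. It then runs $100K$ independent $\alpha$-walks from $x$ and appends the first one that ends in $S$. It *succeeds* if there is such a walk and both halves are inside $Y$.

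**Claim 5.** *Let $Y$ be the level set of $N$, and suppose that $\bar p_S(N)\ge0.98$.*

- *(a) For every $u\in S$ and every $T\subseteq S$ with $\mathrm{Vol}(T)\ge\mathrm{Vol}(S)/2$, a link from $u$ succeeds and ends in $T$ with probability at least $1/3$.*
- *(b) Start links with weight $d(u)$ from all vertices of several disjoint such clusters. The measure of first halves and the measure of second halves are each at most the stationary measure.*

*Proof.* (a) We have $\|p_u-\bar p_S\|\le0.01$, so $p_u(N)\ge0.97$. By Fact 3 and (5), the first half leaves $Y$ with probability at most $0.03+0.01$.

The second half depends only on $x$. At a cost of $0.01$ we may therefore analyze it with $x\sim\bar p_S$. All its trials miss $S$ with probability
$$\sum_x\frac{d(x)}{\mathrm{Vol}(S)}\,p_x(S)(1-p_x(S))^{100K}\le\frac{M}{100K\,\mathrm{Vol}(S)}\le0.01.$$
With unlimited trials, the second half is a walk from $x$ conditioned to end in $S$. By Fact 2, its reversal is an $\alpha$-walk from a vertex of $S$ chosen proportionally to degree. This vertex misses $T$ with probability at most $0.5$, and the walk leaves $Y$ with probability at most $0.02+0.01$. Including overlong walks, the failure probabilities sum to less than $0.6$.

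(b) For first halves this is immediate. In the links of a cluster $S$, the midpoint $x$ has weight $d(x)p_x(S)$. Conditioning on ending in $S$ divides probabilities by $p_x(S)$. So these second halves have at most the stationary measure restricted to trajectories ending in $S$. Now sum over the disjoint clusters. ∎

**Proof of Lemma 2.** Let $Z$ be the level set of $N=S$. Claim 4 bounds its boundary. Claim 5 applies, because $\bar p_S(X\setminus S)\le\mathrm{Vol}(X\setminus S)/\mathrm{Vol}(S)\le0.02$.

Consider a cut $(T,Z\setminus T)$ with $e$ edges, with its sides named so that $\mathrm{Vol}(T\cap S)\le\mathrm{Vol}(S)/2$. Start links with weight $d(u)$ from each $u\in T\cap S$. By Claim 5(a), weight at least $\mathrm{Vol}(T\cap S)/3$ stays in $Z$ and crosses the cut. By Claim 5(b) and Fact 2, each edge carries weight at most $4/\alpha$. Hence $\alpha\,\mathrm{Vol}(T\cap S)\le12e$.

Summing the equation of Fact 3 over $T$ and using (5),
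$$\alpha\sum_{x\in T}d(x)(g(x)-\mathbf 1_S(x))=(1-\alpha)\sum_{\substack{xy\in E\\x\in T,\ y\in X\setminus T}}(g(y)-g(x))\le e+2\xi\,\mathrm{Vol}(T).$$
Here an edge to $Z\setminus T$ contributes at most 1, and an edge to $X\setminus Z$ at most $2\xi$. Since $g\ge\theta-\xi$ on $T$, we get
$$\big(\alpha(\theta-\xi)-2\xi\big)\mathrm{Vol}(T)\le13e.$$
As $\theta\ge\alpha/300$ and $\xi$ is negligible, $e=\Omega(\alpha^2)\mathrm{Vol}(T)$. ∎

**Proof of Lemma 3.** *Choosing the colors.* Let $S_1,\dots,S_q$ be the large clusters, so $q\le K$. We first discard a few of them, so that Claim 5 applies to the rest. For $I\subseteq[q]$, write $S_I=\bigcup_{c\in I}S_c$ and
$$\Psi(I)=\frac{\mathrm{Vol}(S_I)}{200}-\sum_xd(x)\min\{\alpha/2,\ p_x(S_I)\}.$$
Sample $K^5$ vertices proportionally to degree, and $K^5$ walks from each. By Hoeffding's inequality and a union bound over the at most $2^K$ sets $I$, one machine can estimate all values of $\Psi$ within $\eta=2MK^{-3/2}$. Starting from $I=[q]$, it deletes single colors as long as this raises the estimate. Let $I$ be the result, and put $f(x)=p_x(S_I)$.

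From $\Psi(I)\ge\Psi([q])-2\eta$, the discarded volume is at most $100\alpha M+400\eta=O(\beta M)$. If $I$ is empty, take $Y=\emptyset$. Otherwise, for $c\in I$, the inequality $\Psi(I)\ge\Psi(I\setminus\{c\})-2\eta$ gives
$$\sum_{x:\,f(x)\le\alpha/2}d(x)p_x(S_c)\le\frac{\mathrm{Vol}(S_c)}{200}+2\eta\le\frac{\mathrm{Vol}(S_c)}{100}.$$
By estimating $f$ within $\xi$, find a set $N$ with $\{f>\alpha/2\}\subseteq N\subseteq\{f\ge\alpha/3\}$. Then $\bar p_{S_c}(N)\ge0.99$ for every $c\in I$, and $S_I\subseteq N$ by Fact 3. Let $Y$ be the level set of $N$, with $g$ and $\theta$ as in (5).

*The experiment.* For an arc $(x,y)$, make $R_0=\lceil\log^2n/(\alpha^2\beta)\rceil$ attempts, each consisting of two consecutive $\alpha$-walks starting at $x$. Take the first attempt whose walks are inside $Y$ and which ends in $S_I$. If there is none, return nothing. Otherwise it ends at some $u\in S_c$, and we draw $k=\lceil2\log n\rceil$ independent links from $u$. The web has color $c$. It consists of the chosen attempt, the successful links, and the edge $xy$ if $y\in Y$. Four batches of walks suffice for all experiments, which proves (d).

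*Property (a).* Claim 4 bounds the boundary of $Y$, and only discarded large clusters can meet $X\setminus Y$. Suppose that $g(x)\ge(1+\beta)\theta$. By Fact 3 and (5), the first walk of an attempt is inside $Y$ and ends in $N$ with probability at least $\beta\theta/2$. We have $f\ge\alpha/3$ on $N$, and $f\le g\le\theta+\xi$ outside $Y$. So the second walk is then inside $Y$ and ends in $S_I$ with probability at least $\alpha/4$. Each attempt thus works with probability $\Omega(\alpha^2\beta)$, and the experiment returns a web with high probability. By Claim 4, the other vertices of $Y$ have expected volume $O(\beta M)$.

*Property (b).* A web consists of at most one edge and $2k+2$ walks of length at most $\ell$. Summed over arcs and attempts, each of the first two walks has at most $R_0/M$ times the stationary measure. In particular, the endpoint $u$ has weight at most $R_0d(u)/M$. By Claim 5(b), each half of each link also has at most $R_0/M$ times the stationary measure. Fact 2 now gives (b) with $\rho=O(k\ell+kR_0/\alpha)$, which is moderate.

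*Property (c).* Given a partition, let $T_c$ be a part containing the most volume of $S_c$. Any other part $T$ contains at most half of it. Suppose that the chosen attempt ends at $u\in T\cap S_c$. By Claim 5(a), each link succeeds and ends outside $T$ with probability at least $1/3$. So the web stays within $T$ with probability at most $(2/3)^k\le1/K$. The total mass is at most 1, which gives (c). ∎

**Proof of Theorem 2.** Suppose that such a partition can be found in $o(\log\log n)$ rounds. Apply the algorithm to one or two cycles, and contract its parts in $O(1)$ rounds. Since the parts are connected, the number of components is preserved. If some component now has at most two vertices, we detect this in $O(1)$ rounds and answer by checking whether it is the whole graph. Otherwise we again have one or two cycles, and we repeat.

While more than $n^\delta$ vertices remain, each repetition divides their number by $\Omega(\log n)$. After $O(\log n/\log\log n)$ repetitions the graph fits on one machine. This takes $o(\log n)$ rounds in total, contradicting the conjecture. ∎
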